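# Multiplicative Bias Correction without Positivity: Minimax Rates for Gamma Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative bias correction ("MBC") speeds up asymmetric kernel density estimators and keeps them nonnegative. The available theory needs a positive density, together with square integrability of a bias function that has the density in its denominator. This paper removes both requirements for the Terrell–Scott correction of any order, by shrinking the smoothing parameter wherever the uncorrected estimate is small. With the Gamma kernel and a correction of sufficient order, the mean integrated squared error is $O(n^{-2m/(2m+1)})$, uniformly over densities for which $\sup f$ and $\int x^m\{f^{(m)}(x)\}^2dx$ stay below a constant, where $m\ge2$ is an integer. This is the minimax rate, and sample splitting attains it without knowledge of $m$. Some modification of the original estimator is necessary. With a common nonrandom smoothing parameter $b\to0$ such that $nb^{1/2}\to\infty$, no Terrell–Scott correction of fixed order beats $n^{-6/7}$ at the density $xe^{-x}$. At that density the data-driven estimator attains $O(n^{-1+\epsilon})$ for every $\epsilon>0$.

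**Keywords:** Adaptive estimation; asymmetric kernel; geometric extrapolation; minimax rate; zeros of a density.
**JEL Classification Codes:** C13; C14.
**MSC Codes:** 62G07; 62G20.

## 1 Introduction

This paper has two goals. The first is to free multiplicative bias correction from the assumption that the density is positive. The second is to show that the corrected estimator can attain the minimax rate at an arbitrarily high, unknown order of smoothness. Both matter for data such as incomes and insurance losses, whose densities decay in the right tail and often vanish at the origin.

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $(0,\infty)$. The Gamma kernel estimator of Chen (2000) is

$$
\hat f_b(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)}. \tag{1}
$$

For smooth $f$ its mean is $f+a_1b+a_2b^2+\cdots$, where $a_1=f'+xf''/2$, and its best mean integrated squared error ("MISE") is of order $n^{-4/5}$.

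Hirukawa and Sakudo (2012, "HS" hereafter; see also their 2014 article) apply the corrections of Terrell and Scott (1980, "TS") and of Jones, Linton and Nielsen (1995) to (1) and to five other asymmetric kernels. They reduce the bias to $O(b^2)$ at points where $f(x)>0$. They also obtain a MISE of order $n^{-8/9}$, provided that the leading bias is square integrable.

The last condition is restrictive. The leading bias of the TS correction is proportional to $a_1^2/(2f)-a_2$. For the gamma density $xe^{-x}$ this function behaves like $1/(2x)$ at the origin, so it is not square integrable. We prove that the loss of rate is real, and that raising the order of the correction does not repair it.

Our remedy keeps the TS formula and changes only the smoothing parameter. At each design point, $b$ is reduced geometrically until the uncorrected estimate passes a threshold that also decreases geometrically. For this estimator we obtain:

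1. a finite-sample risk bound at the minimax rate for bounded smooth densities, with no positivity or moment condition;
2. exact bias, variance and MISE expansions, in which the integrals are automatically finite;
3. a data-driven version that adapts to every order of smoothness from two upward, with no logarithmic loss in MISE.

Several papers have developed the results of HS. Igarashi and Kakizawa (2015, 2018) study bias corrections with rate $n^{-8/9}$ for further kernels, and Igarashi and Kakizawa (2020a) rework the variance of the Jones–Linton–Nielsen estimator. The closest work is Igarashi and Kakizawa (2020b), which constructs corrections with MISE $O(n^{-4k/(4k+1)})$ for any given integer $k\ge2$. These are expansions at a fixed density with a common smoothing parameter. As far as we know, their multiplicative versions all retain positivity and integrability conditions.

Ouimet (2026) shows that (1) is not minimax over Hölder classes of order above two, and he lists the minimax analysis of bias-corrected versions as open. Theorem 1 below supplies such an analysis on his classes for every $L^p$ loss with $p<4$. The minimax rates themselves are classical, and a nonnegative estimator can always be made from an additive correction by truncating it at zero. What is new here is that the multiplicative formula attains these rates whatever the zeros of $f$.

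Bandwidths that depend on the density level go back at least to Abramson (1982), whose rule widens the kernel where $f$ is small. Ours narrows it there. Patschkowski and Rohde (2016) also adapt bandwidths to low density levels, in order to obtain faster pointwise rates for ordinary kernel estimators. Our proof compares a random stopping index with a deterministic one, a device familiar from Lepski (1990).

Section 2 defines the estimator and states its properties. Section 3 treats the choice of tuning parameters, and Section 4 concludes. The proofs are collected in the Appendix.

We write $f_\beta(x)=E\hat f_\beta(x)$ and $u\wedge v=\min(u,v)$, and $\|\cdot\|_p$ denotes the norm of $L^p(0,\infty)$. The letters $C$ and $c$ denote positive constants that may change from line to line. The relation $u\asymp v$ means $cv\le u\le Cv$, and $u\sim v$ means $u/v\to1$.

## 2 MBC Estimators with a Local Smoothing Parameter

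### 2.1 Definitions of the Estimators

Fix an integer $s\ge1$ and nodes $1=t_0<t_1<\dots<t_s$. Put $\alpha_r=\prod_{i\ne r}t_i/(t_i-t_r)$. By Lagrange interpolation,

$$
\sum_{r=0}^s\alpha_rP(t_r)=P(0)\quad\text{for every polynomial $P$ of degree at most } s. \tag{2}
$$

The TS estimator of order $s$ is

$$
\tilde f_b(x)=\prod_{r=0}^s\{\hat f_{t_rb}(x)\}^{\alpha_r}. \tag{3}
$$

The case $s=1$ is the estimator in Theorem 1 of HS. General $s$ is proposed in their Section 2.3; see also Koshkin (1988).

Now fix a constant $\tau>0$ and set

$$
q=1/t_s,\qquad \theta=1+1/s,\qquad b_j=q^jb,\qquad \tau_j=q^{\theta j}\tau\qquad(j=0,1,\dots).
$$

The *local TS estimator* is

$$
\check f_b(x)=\tilde f_{b_{\hat J(x)}}(x),\qquad \hat J(x)=\min\{j\ge0:\hat f_{b_j}(x)\ge\tau_j\}. \tag{4}
$$

If no $j$ qualifies, we put $\hat J(x)=\infty$ and $\check f_b(x)=0$.

The estimator is nonnegative, and it equals (3) wherever $\hat f_b(x)\ge\tau$. Its factors are not clipped, and no constant is added to them. If $x$ is not an observation, then $\hat f_\beta(x)$ decays exponentially in $1/\beta$, so only finitely many $j$ need to be examined.

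### 2.2 Convergence Properties of the Local Estimator

#### 2.2.1 Main Results

For real $m\ge2$ and $k=\lceil m\rceil-1$, say that $f$ is *$(m,B)$-Hölder* if $f,\dots,f^{(k)}$ are bounded by $B$ on $(0,\infty)$ and $|f^{(k)}(u)-f^{(k)}(x)|\le B|u-x|^{m-k}$ there.

**Assumption 1.** One of the following conditions holds.

- **(S)** $m\ge2$ is an integer, $2\le p<4$, $f\le B$, $f^{(m-1)}$ is locally absolutely continuous on $(0,\infty)$, and $\|x^{m/2}f^{(m)}\|_p\le B$.
- **(H)** $m\ge2$ is real, $1\le p<4$, and $f$ is $(m,B)$-Hölder and vanishes on $(1,\infty)$.

**Assumption 2.** The order satisfies $2s+2\ge m$, and $1/n\le b\le1$.

Neither (S) nor (H) bounds $f$ from below. For $m=4$ and $p=2$, the integral condition in (S) involves only $x^2f''''$, the highest-derivative term of the bias function in HS. Condition (H) defines the class studied by Ouimet (2026).

**Theorem 1.** *Under Assumptions 1 and 2,*

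$$
E\|\check f_b-f\|_p^p\le C\left(b^m+n^{-1}b^{-1/2}\right)^{p/2},
$$

*where $C$ depends only on $m$, $p$, $B$, $\tau$ and the nodes. In particular, $b=n^{-2/(2m+1)}$ gives*

$$
\left(E\|\check f_b-f\|_p^p\right)^{1/p}\le Cn^{-m/(2m+1)}.
$$

At interior design points the argument covers all six kernels in Table 1 of HS.

**Corollary 1.** *Construct (4) from the Gamma, Modified Gamma, Inverse Gaussian, Reciprocal Inverse Gaussian, Log-Normal or Birnbaum–Saunders kernel. Let $I\subset(0,\infty)$ be a compact interval. There are constants $C$ and $\bar b>0$ such that, under Assumption 2 with $b\le\bar b$, every $(m,B)$-Hölder density satisfies*

$$
\sup_{x\in I}E\{\check f_b(x)-f(x)\}^2\le C\left(b^m+n^{-1}b^{-1/2}\right).
$$

For $m=4$, the hypothesis on $f$ follows from Assumption 1 of HS with the positivity requirement deleted. All remaining results concern the Gamma kernel.

To identify the leading constants, note that the kernel moments have the form

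$$
\int_0^\infty(u-x)^kK_{x,\beta}(u)\,du=\sum_{k/2\le i\le k}c_{k,i}x^{k-i}\beta^i \tag{5}
$$

with numerical coefficients $c_{k,i}$; see Lemma 1. Put

$$
a_i(x)=\sum_{k=i}^{2i}\frac{c_{k,i}}{k!}x^{k-i}f^{(k)}(x),
$$

so that $a_0=f$. Where $f(x)>0$, let $\ell_{s+1}(x)$ be the coefficient of $\beta^{s+1}$ in the power series of $\log\sum_{i\le s+1}a_i(x)\beta^i$. Define

$$
\psi(x)=(-1)^st_1\cdots t_s\,f(x)\ell_{s+1}(x),\qquad 
\Lambda=\sum_{r,i=0}^s\frac{\alpha_r\alpha_i}{\sqrt{2\pi(t_r+t_i)}},
$$

$$
J(x)=\min\{j\ge0:f(x)\ge\tau_j\},\qquad w(x)=q^{J(x)}.
$$

**Theorem 2.** *Let (S) hold with $p=2$ and $m=2s+2$, and let $b\to0$ with $nb\ge1$. Suppose that each set $\{f=\tau_j\}$ has Lebesgue measure zero. Then, for almost every $x$ with $f(x)>0$,*

$$
Bias\{\check f_b(x)\}=\psi(x)\{w(x)b\}^{s+1}+o(b^{s+1})+O(n^{-1}b^{-1/2}),
$$

$$
Var\{\check f_b(x)\}\sim\frac{\Lambda f(x)}{n\sqrt{b\,w(x)\,x}}.
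$$

*Moreover,*

$$
MISE(\check f_b)=b^m\int_{\{f>0\}}w^m\psi^2\,dx+\frac{\Lambda}{nb^{1/2}}\int_{\{f>0\}}\frac{f}{\sqrt{wx}}\,dx+o\left(b^m+n^{-1}b^{-1/2}\right), \tag{6}
$$

*and both integrals are finite.*

For a given $f$, the condition on level sets excludes at most countably many values of $\tau$.

#### 2.2.2 Discussions

**Bias and Variance.** The exponent $\theta$ has to meet two demands. As $f$ approaches zero, $\psi$ can grow like $f^{-s}$. The definition of $w$ gives $w^{s+1}\le(f/\tau)^s$, which cancels this growth.

In exchange, the variance at low density levels becomes proportional to $x^{-1/2}f^{1-1/(2\theta)}$. Because $\theta>1$, Hölder's inequality shows that this function is integrable for every bounded density. Hence no moment condition is needed.

**Global Property.** The local rule costs little when the conditions of HS do hold. Since $w\le1$, the first integral in (6) is at most $\int\psi^2$. For the second, splitting the range at $x=1/\lambda$ gives $\int(f\wedge\lambda)x^{-1/2}dx\le3\sqrt\lambda$. Therefore

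$$
\int_{\{f>0\}}\frac{f}{\sqrt{wx}}\,dx\le\int_0^\infty\frac f{\sqrt x}\,dx+3\sum_{j\ge1}q^{-j/2}\tau_{j-1}^{1/2}=\int_0^\infty\frac f{\sqrt x}\,dx+C\sqrt\tau,
$$

where $C$ depends only on the nodes.

For $s=1$ and $t_1=1/c$, we have $\Lambda=\lambda(c)/(2\sqrt\pi)$ in the notation of HS, and $\psi=c^{-1}\{a_1^2/(2f)-a_2\}$. HS print the bias multiplier as $1/\{c(1-c)\}$, whereas the calculation in Section A.3 gives $1/c$.

**Optimality.** Over the class (H) with $B$ large enough, the minimax value of $(E\|\bar f-f\|_p^p)^{1/p}$ among all estimators $\bar f$ has exact order $n^{-m/(2m+1)}$. This classical fact is recorded as equation (4) of Ouimet (2026); see also Tsybakov (2009). For integer $m$ and $2\le p<4$, (H) implies (S). The rate in Theorem 1 is therefore optimal over both classes when $B$ is large enough.

**Normalization and Continuity.** Like (3), the estimator (4) need not integrate to one. It can also jump at points where $\hat J$ changes.

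### 2.3 Limits of Bias Reduction with a Common Smoothing Parameter

The next theorem shows that the rate in Theorem 1 is out of reach for (3), however many factors are used.

**Theorem 3.** *Fix any order $s\ge1$ and any nodes. Let $b$ be nonrandom, with $b\to0$ and $nb^{1/2}\to\infty$.*

*(i) If $f(x)=xe^{-x}$, then $\liminf_n n^{6/7}MISE(\tilde f_b)>0$.*

*(ii) If $f(x)=(x-1)^2e^{-x}$, then $\liminf_n n^{5/6}MISE(\tilde f_b)>0$.*

Both densities satisfy (S) for every $m$, with $B$ depending on $m$. At both of them, (4) therefore attains MISE $O(n^{-8/9})$ with two factors and $O(n^{-(4s+4)/(4s+5)})$ with $s+1$ factors.

The density in (i) is positive on $(0,\infty)$ and has bounded derivatives of all orders. Hence the integrability condition in the MISE result of HS cannot be dropped for their TS estimator.

## 3 Choices of the Order and the Smoothing Parameter

We select $s$ and $b$ by sample splitting, a standard device in density estimation (e.g. Rigollet and Tsybakov, 2007). Let $L=\lceil\log n\rceil$ and $n_1=\lceil n/2\rceil$. From $X_1,\dots,X_{n_1}$, compute the $L^2$ estimators (4) with

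$$
\tau=1,\qquad t_r=r+1,\qquad s\in\{1,\dots,L\},\qquad b\in\{e^{-1},\dots,e^{-L}\}.
$$

Let $f^*$ be the candidate $g$ that minimizes

$$
\|g\|_2^2-\frac2{n-n_1}\sum_{i>n_1}g(X_i),
$$

with ties broken in a fixed order.

**Theorem 4.** *For every $m\ge2$ and $B$,*

$$
\sup_f MISE(f^*)=O\left(n^{-2m/(2m+1)}\right),
$$

*where the supremum is over the densities that satisfy Assumption 1 with $p=2$.*

The estimator $f^*$ depends on neither $m$ nor $B$. Its MISE is $O(n^{-1+\epsilon})$ for every $\epsilon>0$ at both densities of Theorem 3. The same holds at the half-normal, half-logistic, log-normal and Pareto densities used by HS, and at their finite mixtures.

## 4 Conclusion

With a common smoothing parameter, a single zero of the density can hold every TS correction of the Gamma kernel estimator to a MISE of order $n^{-5/6}$ or worse. Reducing the smoothing parameter by the rule (4) removes this obstacle. Under Assumption 1 the resulting estimator attains the minimax rate, and in MISE it does so adaptively.

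The results on the whole half-line are specific to the Gamma kernel; for the other five kernels we have treated interior design points only. We have not studied the Jones–Linton–Nielsen correction or numerical performance.

## A Appendix

Throughout, $\mu=m/2$ and $N=nb^{1/2}$, and $\xi$ is a random variable with density $K_{x,\beta}$. Let $\mathcal Mg(x)$ be the supremum of the averages of $|g|$ over closed intervals containing $x$. By the Hardy–Littlewood theorem, $\|\mathcal Mg\|_p\le C\|g\|_p$ for $p>1$, and the set $\{\mathcal Mf>y\}$ has measure at most $C/y$.

For a fixed $x$, which we often suppress, put

$$
\hat v_j=(\hat f_{t_rb_j})_{r=0}^s,\qquad v_j=E\hat v_j,\qquad \Delta_j=\max_r|\hat f_{t_rb_j}-f_{t_rb_j}|,\qquad T(v)=\prod_rv_r^{\alpha_r}.
$$

Since $\sum_r\alpha_r=1$, the map $T$ is homogeneous of degree one.

### A.1 Proof of Theorem 1

The proof rests on four lemmata.

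**Lemma 1.** *Let $h=\{\beta(x+\beta)\}^{1/2}$.*

*(a) $K_{x,\beta}(u)\le Ch^{-1}\exp\{-(\sqrt u-\sqrt x)^2/\beta\}$.*

*(b) If $\beta\le\beta'\le\beta/q$, then $K_{x,\beta}\le CK_{x,\beta'}$. Hence $\hat f_\beta\le C\hat f_{\beta'}$ and $f_\beta\le Cf_{\beta'}$.*

*(c) $f_\beta\le\mathcal Mf$.*

*(d) For $\nu\ge2$, $E|\hat f_\beta-f_\beta|^\nu\le C[\{f_\beta/(nh)\}^{\nu/2}+f_\beta(nh)^{1-\nu}]$.*

*(e) Formula (5) holds, and $E|\xi-x|^\nu\le Ch^\nu$ for every $\nu>0$.*

**Lemma 2.** *Under Assumption 1 there is a function $D$ with $\|D\|_p\le C$ such that, for almost every $x$ and all $\beta>0$,*

$$
\Big|f_\beta(x)-\sum_{0\le i<\mu}a_i(x)\beta^i\Big|\le D(x)\beta^\mu,\qquad |a_i(x)|\le CD(x)^{i/\mu}\quad(1\le i<\mu). \tag{A1}
$$

**Lemma 3.** *Let $1\le\mu\le s+1$, and suppose that (A1) holds at $x$ for $\beta\le t_sb$. If all coordinates of $\hat v_j$ lie in $[\tau_j/C_0,C_0\tau_j]$, then*

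$$
|T(\hat v_j)-f|\le C(\Delta_j+Db^\mu),
$$

*where $C$ depends on $C_0$ but not on $j$.*

**Lemma 4.** *Let $1\le\mu\le s+1$, $\sup f\le B$ and $nb\ge1$, and suppose that (A1) holds at $x$ for $\beta\le t_sb$. Put $G(x)=\sup_{\beta\le t_sb}f_\beta(x)$. Then, for every $\nu\ge2$,*

$$
E|\check f_b(x)-f(x)|^\nu\le C\left[\{D(x)b^\mu\}^\nu+N^{-\nu/2}H_\nu(x)\right],
$$

*where*

$$
H_\nu(x)=x^{-\nu/4}\sum_{j\ge0}q^{-j\nu/4}\tau_j^{\nu/2-1}\{G(x)\wedge\tau_j\}\le Cx^{-\nu/4}.
$$

#### A.1.1 Proof of Lemma 1

Write

$$
K_{x,\beta}(u)=K_{x,\beta}(x)e^{-d(x,u)/\beta},\qquad d(x,u)=u-x-x\log(u/x).
$$

The inequality $\log z\le z-1$ at $z=\sqrt{u/x}$ gives $d(x,u)\ge(\sqrt u-\sqrt x)^2$. Stirling's formula gives $z^ze^{-z}/\Gamma(z+1)\asymp(1+z)^{-1/2}$ on $(0,\infty)$, so $K_{x,\beta}(x)\asymp1/h$. These two facts prove (a) and (b).

The kernel is a unimodal density with mode $x$. It is thus a mixture of uniform densities on intervals containing $x$, which proves (c).

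Part (d) is Rosenthal's inequality for an average of independent variables with values in $[0,C/h]$ and mean $f_\beta$.

The first cumulant of $\xi-x$ is $\beta$, and its $k$th cumulant is $(k-1)!(x+\beta)\beta^{k-1}$ for $k\ge2$. The $k$th cumulant is therefore homogeneous of degree $k$ in $(x,\beta)$ and contains only powers $\beta^i$ with $i\ge k/2$. The same is then true of the $k$th moment, which is (5). The bound in (e) follows from (5) for even $\nu$, and from Jensen's inequality for other $\nu$. ■

#### A.1.2 Proof of Lemma 2

Write $P_x(\beta)=\sum_{i<\mu}a_i(x)\beta^i$.

**Case (S).** For integers $k$ with $\mu\le k\le m$, put $\phi_k(u)=u^{k-\mu}f^{(k)}(u)$. We first show by downward induction that $\|\phi_k\|_p\le C$.

Suppose that $\mu\le k<m$ and $\phi_{k+1}\in L^p$. By Hölder's inequality, $f^{(k+1)}=u^{\mu-k-1}\phi_{k+1}$ is integrable at infinity. So $f^{(k)}$ has a limit there, and the limit is zero because $f$ is bounded. Hence

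$$
|\phi_k(x)|\le\int_x^\infty|\phi_{k+1}(u)|\frac{du}u,
$$

and Hardy's inequality gives $\|\phi_k\|_p\le p\|\phi_{k+1}\|_p$.

Next consider the Taylor remainder after degree $k-1$,

$$
R_k=\frac1{(k-1)!}\int_x^\xi(\xi-u)^{k-1}u^{\mu-k}\phi_k(u)\,du.
$$

On the range of integration, $|\xi-u|^{k-1}u^{\mu-k}$ is largest at $u=x$. For $\xi>x$, both factors are nonincreasing in $u$. For $\xi<x$, the product equals $(1-\xi/u)^{k-1}u^{\mu-1}$, which is nondecreasing. Therefore

$$
|R_k|\le|\xi-x|^kx^{\mu-k}\mathcal M\phi_k(x). \tag{A2}
$$

For $k_0=\lceil\mu\rceil$ we also have

$$
|R_{k_0}|\le2|\xi-x|^\mu\mathcal M\phi_{k_0}(x). \tag{A3}
$$

This follows from (A2) if $m$ is even or $\xi<x$. In the remaining case, $u^{\mu-k_0}\le(u-x)^{-1/2}$. This weight is decreasing, so

$$
\int_x^\xi(u-x)^{-1/2}|\phi_{k_0}(u)|\,du\le2(\xi-x)^{1/2}\mathcal M\phi_{k_0}(x),
$$

and (A3) follows again.

Suppose that $\beta\le x$. Expand $f(\xi)$ to degree $m-1$ and use (5). By (A2) and Lemma 1(e), $E|R_m|\le C\beta^\mu\mathcal M\phi_m(x)$. The terms of the expansion that are absent from $P_x$ have $k\ge i\ge\mu$. Each is bounded by

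$$
C|\phi_k(x)|x^{\mu-i}\beta^i\le C|\phi_k(x)|\beta^\mu. \tag{A4}
$$

Suppose that $\beta>x$. Expand only to degree $k_0-1$. By (A3), $E|R_{k_0}|\le C\beta^\mu\mathcal M\phi_{k_0}(x)$. All terms of this expansion belong to $P_x$. The other terms of $P_x$ have $k\ge\mu>i$, and they satisfy (A4) because $\beta>x$.

The first part of (A1) thus holds with $D=C\sum_{\mu\le k\le m}\mathcal M\phi_k$, and $\|D\|_p\le C$.

**Case (H).** For $x\le2$ and $\beta\le1$, Taylor's formula and Lemma 1(e) give $|f_\beta-P_x(\beta)|\le C\beta^\mu$. For $x\le2$ and $\beta>1$, both $f_\beta$ and $|P_x(\beta)|$ are at most $C\beta^\mu$. For $x>2$ we have $P_x=0$, and Lemma 1(a) gives

$$
f_\beta(x)\le C(\beta x)^{-1/2}e^{-cx/\beta}\le C\beta^\mu x^{-1-\mu}. \tag{A5}
$$

We can therefore take $D(x)=C(1+x)^{-1-\mu}$.

**Coefficients.** In both cases $0\le f_\beta\le B$. Hence $|P_x|\le2B$ on $[0,(B/D)^{1/\mu}]$. Rescale this interval to $[0,1]$. Equivalence of norms on polynomials of bounded degree then gives $|a_i|\le CB(D/B)^{i/\mu}$. ■

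#### A.1.3 Proof of Lemma 3

Put $\sigma=D^{1/\mu}b_j/\tau_j$ and $e=\tau_j\sigma^\mu=\tau_j^{1-\mu}Db_j^\mu$. The condition $\mu\le s+1$ is equivalent to $\theta(\mu-1)\le\mu$. Together with $\tau_j\le\tau$, it gives

$$
cDb_j^\mu\le e\le CDb^\mu. \tag{A6}
$$

It therefore suffices to bound the error by $C(\Delta_j+e)$.

Let $Q(t)=\sum_{1\le i<\mu}a_ib_j^it^i$. This polynomial has degree at most $s$. By (A1) and (A6),

$$
\hat f_{t_rb_j}=f+Q(t_r)+\rho_r,\qquad|\rho_r|\le C(\Delta_j+e),\qquad |a_i|b_j^i\le C(\tau_j\sigma)^i\le C\tau_j\sigma^i.
$$

Let $\eta>0$ be a small constant, and distinguish two cases.

First suppose that $\Delta_j+e\ge\eta\tau_j$. By (2), $\sum_r\alpha_r\hat f_{t_rb_j}$ is within $C(\Delta_j+e)$ of $f$. Both this sum and $T(\hat v_j)$ are at most $C\tau_j\le C\eta^{-1}(\Delta_j+e)$ in absolute value. The claim follows.

Now suppose that $\Delta_j+e<\eta\tau_j$. Then $\sigma<\eta^{1/\mu}$. If $\eta$ is small enough, $f$ and all the numbers $f+Q(t_r)$ lie in $[\tau_j/(2C_0),2C_0\tau_j]$. By homogeneity, the Lipschitz constant of $T$ on the corresponding cube does not depend on $j$. Hence

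$$
T(\hat v_j)=f\exp\Big[\sum_r\alpha_r\log\{1+Q(t_r)/f\}\Big]+O(\Delta_j+e).
$$

The function $Q(t)/f$ is a polynomial in $\sigma t$ with bounded coefficients and no constant term. So on $[0,t_s]$, the function $\log\{1+Q(t)/f\}$ differs by $O(\sigma^{s+1})$ from a polynomial of degree at most $s$ that vanishes at zero. By (2), the exponent in the last display is $O(\sigma^{s+1})$. Finally, $f\sigma^{s+1}\le C\tau_j\sigma^\mu=Ce$. ■

#### A.1.4 Proof of Lemma 4

Define the deterministic index $J^*=\min\{j\ge0:f_{b_j}\ge2\tau_j\}$, which may be infinite. Put $A=\sum_r\max(\alpha_r,0)\ge1$.

**A pathwise bound.** We claim that, for every sample,

$$
|\check f_b-f|\le C\Big\{Db^\mu+\Delta_0+\Delta_0^A+\sup_{1\le j\le J^*}(\Delta_j\wedge\tau_j)\Big\}. \tag{A7}
$$

Here $j$ ranges over finite indices, and an empty supremum is zero.

For $j\ge1$ we have $b_j\le t_rb_j\le b_{j-1}$. Lemma 1(b) therefore gives, for every $r$,

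$$
c\tau_j\le\hat f_{t_rb_j}\le C\tau_j\quad\text{on }\{\hat J=j\},\ j\ge1, \tag{A8}
$$

$$
f_{t_rb_j}\le C\tau_j\quad\text{for }1\le j\le J^*. \tag{A9}
$$

The following four cases are exhaustive.

(i) $\hat J=0$. By Lemma 1(b), the coordinates of $\hat v_0$ lie in $[c\tau,B+\Delta_0]$. If $\Delta_0\le1$, Lemma 3 applies. If $\Delta_0>1$, then $T(\hat v_0)+f\le C\Delta_0^A$.

(ii) $\hat J=j$ is finite and $1\le j\le J^*$. Lemma 3 applies by (A8). Also $\Delta_j\le C\tau_j$ by (A8) and (A9), so $\Delta_j\le C(\Delta_j\wedge\tau_j)$.

(iii) $\hat J>J^*$. Write $k=J^*$, which is finite. Then $\hat f_{b_k}<\tau_k\le f_{b_k}/2$, so $f_{b_k}\le2\Delta_k$. By (A8), or trivially if $\hat J=\infty$, we have $\check f_b\le C\tau_k\le Cf_{b_k}$. Moreover, (A1), (2) and Lemma 1(b) give

$$
f\le\sum_r|\alpha_r|f_{t_rb_{k+1}}+CDb^\mu\le C(f_{b_k}+Db^\mu).
$$

Thus $|\check f_b-f|\le C(f_{b_k}+Db^\mu)$. If $k=0$, this proves (A7). If $k\ge1$, then (A9) gives $f_{b_k}\le C(\Delta_k\wedge\tau_k)$, and (A7) follows as well.

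(iv) $\hat J=J^*=\infty$. Then $f=\lim_jf_{b_j}=0=\check f_b$.

**Moments.** Put $h_j=\{b_j(x+b_j)\}^{1/2}$ and $G_j=G\wedge\tau_j$. For $1\le j\le J^*$, the coordinates of $v_j$ are at most $CG_j$ by (A9). We claim that

$$
E(\Delta_j\wedge\tau_j)^\nu\le CG_j\tau_j^{\nu/2-1}(nh_j)^{-\nu/2}. \tag{A10}
$$

If $nh_j\tau_j\ge1$, the right side dominates both terms in Lemma 1(d). If $nh_j\tau_j<1$, use instead

$$
E(\Delta_j\wedge\tau_j)^\nu\le\tau_j^{\nu-2}E\Delta_j^2\le CG_j\tau_j^{\nu/2-1}(nh_j)^{-\nu/2}(nh_j\tau_j)^{\nu/2-1}.
$$

For $j=0$ we have $nh_0\ge nb\ge1$ and $G\le B$, so that $G\le CG_0$. Lemma 1(d) then gives

$$
E(\Delta_0^\nu+\Delta_0^{A\nu})\le CG_0(nh_0)^{-\nu/2}.
$$

Raise (A7) to the power $\nu$, bound the supremum by a sum, and use $nh_j\ge N(q^jx)^{1/2}$. This proves the risk bound. The bound on $H_\nu$ holds because $\sum_jq^{j\nu(\theta/2-1/4)}<\infty$. ■

#### A.1.5 Proof of Theorem 1

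Let $2\le p<4$. Among sets of a given measure, the integral of $x^{-p/4}$ is largest over an interval starting at zero. Since $G\le\mathcal Mf$, it follows that

$$
\int_0^\infty(G\wedge\lambda)x^{-p/4}dx\le\int_0^\lambda\int_{\{\mathcal Mf>y\}}x^{-p/4}dx\,dy\le C\int_0^\lambda y^{p/4-1}dy\le C\lambda^{p/4}.
$$

Consequently,

$$
\int_0^\infty H_p\,dx\le C\sum_{j\ge0}q^{-jp/4}\tau_j^{3p/4-1}\le C. \tag{A11}
$$

The series converges because $3p/4-1\ge p/4$ and $\theta>1$. Integrating Lemma 4 with $\nu=p$ and using $\|D\|_p\le C$ proves the theorem in this range.

Now let $1\le p<2$, so that (H) holds. The inequality $G\wedge\tau_j\le(G\tau_j)^{1/2}$ gives $H_2\le C(G/x)^{1/2}$. By (A5) and $b\le1$, we have $G(x)\le Ce^{-cx}$. Hence $\int H_2^{p/2}dx\le C$. Jensen's inequality and Lemma 4 with $\nu=2$ finish the proof. ■

### A.2 Proof of Corollary 1

Besides (A1), the proofs of Lemmata 3 and 4 use only parts (b) and (d) of Lemma 1. It suffices to verify these three properties uniformly for $x\in I$ and small $\beta$, with $h=\beta^{1/2}$ and a constant $D$.

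**Kernel bounds.** For $x\ge2\beta$, the Modified Gamma kernel equals $(x/u)K_{x,\beta}(u)=K_{x-\beta,\beta}(u)$. It therefore inherits (b) and (d).

The Inverse Gaussian, Log-Normal and Birnbaum–Saunders kernels have the form $\beta^{-1/2}g(x,u)e^{-d(x,u)/\beta}$ with $d\ge0$. This gives (b). Comparison with a fixed value of $\beta$ bounds each kernel by $C\beta^{-1/2}$, which gives (d).

The Reciprocal Inverse Gaussian kernel is $(2\pi\beta u)^{-1/2}\exp\{-(u-x+\beta)^2/(2\beta u)\}$, and it is also at most $C\beta^{-1/2}$. The ratio of its values at $\beta$ and $\beta'\ge\beta$ is

$$
\sqrt{\beta'/\beta}\,\exp\left[\frac{\beta'-\beta}{2u}\left\{1-\frac{(u-x)^2}{\beta\beta'}\right\}\right].
$$

The exponent is positive only if $|u-x|\le\beta'$, and it is bounded there. This proves (b).

**Expansion.** Let $\xi$ now follow the kernel in question. Its integer moments are polynomials in $(x,\beta)$, except in the Log-Normal case, where $E\xi^k=x^ke^{k^2\beta/2}$.

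We also have $E|\xi-x|^m\le C\beta^\mu$. For the two Gamma kernels this follows from Lemma 1(e). For the Inverse Gaussian, Reciprocal Inverse Gaussian, Birnbaum–Saunders and Log-Normal kernels, the respective variables

$$
\frac{(\xi-x)^2}{\beta x^2\xi},\qquad\frac{(\xi-x+\beta)^2}{\beta\xi},\qquad\frac{(\xi-x)^2}{\beta x\xi},\qquad\frac{\log^2(\xi/x)}\beta
$$

are $\chi_1^2$, and the bound follows from the Cauchy–Schwarz inequality.

Taylor's formula now gives

$$
f_\beta(x)=\sum_{k<m}\frac{f^{(k)}(x)}{k!}E(\xi-x)^k+O(\beta^\mu).
$$

The sum is smooth in $\beta$, uniformly for $x\in I$, and equals $f(x)$ at $\beta=0$. Expanding it in $\beta$ yields (A1) with bounded kernel-specific coefficients and a constant $D$. ■

### A.3 Proof of Theorem 2

Discard the null set of points where (A1) fails, $D$ is infinite, $f^{(m)}$ does not exist, or $f$ equals some $\tau_j$. At any remaining point, the remainder of the Taylor polynomial of degree $m$ is $\varepsilon(u)|u-x|^m$, where $\varepsilon$ is bounded and tends to zero as $u\to x$. By Lemma 1(e) and the Cauchy–Schwarz inequality,

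$$
f_\beta=\sum_{i=0}^{s+1}a_i\beta^i+o(\beta^{s+1}). \tag{A12}
$$

**Linearization.** Suppose that $f(x)>0$, and put $j=J(x)$. Then $f>\tau_j$, and $f<\tau_i$ for $i<j$. Choose a small $\eta>0$, and let $\Omega=\{\max_{i\le j}\Delta_i\le\eta\}$. For small $b$, on $\Omega$ we have $\hat J=j$, and the coordinates of $\hat v_j$ lie in $[f/2,2f]$.

Lemma 1(d) gives $E\Delta_j^4=O(N^{-2})$ and $P(\Omega^c)=O(N^{-k})$ for every $k$. Lemma 4 gives $E\check f_b^4=O(1)$. Expand $T$ to second order on $\Omega$, and apply the Cauchy–Schwarz inequality on $\Omega^c$. The result is

$$
\check f_b=T(v_j)+\nabla T(v_j)\cdot(\hat v_j-v_j)+\rho,\qquad E\rho^2=O(N^{-2}), \tag{A13}
$$

where $\nabla T(v_j)\to(\alpha_0,\dots,\alpha_s)$.

**Bias.** Applying (2) to $t^{s+1}-\prod_r(t-t_r)$ gives $\sum_r\alpha_rt_r^{s+1}=(-1)^st_1\cdots t_s$. Take logarithms in (A12) and use (2) again. This yields

$$
T(v_j)=f+\psi\,b_j^{s+1}+o(b^{s+1}).
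$$

Since $b_j=wb$, the bias formula follows from (A13).

**Variance.** By Stirling's formula, the density $z\mapsto\sqrt{\beta x}\,K_{x,t\beta}(x+z\sqrt{\beta x})$ converges pointwise to the $N(0,t)$ density $\varphi_t$ as $\beta\to0$. It converges in $L^1$ by Scheffé's theorem, and hence in $L^2$, because it is uniformly bounded. As $f$ is bounded and continuous at $x$,

$$
n\sqrt{\beta x}\;Cov(\hat f_{t\beta},\hat f_{t'\beta})\to f(x)\int\varphi_t\varphi_{t'}=\frac{f(x)}{\sqrt{2\pi(t+t')}}. \tag{A14}
$$

Also $\Lambda=\int(\sum_r\alpha_r\varphi_{t_r})^2>0$. The variance formula follows from (A13).

**Zeros.** All but countably many zeros of $f$ are limits of other zeros. At such a point, if it has not been discarded, the Taylor polynomial of degree $m$ vanishes. Then all $a_i$ are zero, and $f_\beta=o(\beta^\mu)$ by (A12).

Lemma 4 thus applies with $D$ replaced by $\sup_{\beta\le t_sb}\beta^{-\mu}f_\beta$, which tends to zero. Also $G\to0$, so $H_2\to0$ by dominated convergence in $j$. The mean squared error at such a point is therefore $o(b^m+N^{-1})$.

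**MISE.** Let $\bar H$ be $H_2$ evaluated at $b=1$. It dominates $H_2$ for $b\le1$, and it is integrable by (A11). By Lemma 4, the pointwise mean squared error is at most $C(b^mD^2+N^{-1}\bar H)$.

Compare this bound with the pointwise expansions, first along a sequence with $Nb^m\to\infty$ and then along one with $Nb^m\to0$. This gives

$$
w^m\psi^2\le CD^2,\qquad f/\sqrt{wx}\le C\bar H
$$

almost everywhere on $\{f>0\}$. Both integrals in (6) are therefore finite. After division by $b^m+N^{-1}$, dominated convergence proves (6). ■

### A.4 Proof of Theorem 3

Put $(x_0,h,\gamma)=(0,b,2/7)$ in case (i), and $(x_0,h,\gamma)=(1,b^{1/2},1/3)$ in case (ii). At $b=n^{-\gamma}$, both $b^2h$ and $N^{-1}$ equal the claimed rate. The first quantity increases in $b$ and the second decreases. By passing to subsequences, it suffices to show that $MISE\ge cb^2h$ when $b\ge n^{-\gamma}$, and that $MISE\ge cN^{-1}$ when $b\le n^{-\gamma}$.

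**Large $b$.** Direct integration gives, in the two cases respectively,

$$
f_\beta(x)=\frac{x+\beta}{(1+\beta)^{x/\beta+2}},\qquad f_\beta(x)=\frac{(x-1)^2+\beta(x+\beta)}{(1+\beta)^{x/\beta+3}}.
$$

Hence $f_{t_rb}(x)\asymp b$ uniformly on $(x_0,x_0+h)$. On this interval, Lemma 1(d) bounds the variance of $\hat f_{t_rb}/f_{t_rb}$ by $C/(nbh)$. This tends to zero when $b\ge n^{-\gamma}$.

There is thus a constant $c_0\in(0,1)$ such that $P\{\tilde f_b(x)\ge c_0b\}\ge1/2$ throughout the interval for large $n$. On the other hand, $f\le c_0b/2$ on $(x_0,x_0+c_0h/2)$. Integrating over the latter interval gives $MISE\ge cb^2h$.

**Small $b$.** Fix $x\in[2,3]$. The vector $\sqrt N(\hat v_0-v_0)$ is a sum of independent centered terms bounded by $CN^{-1/2}$, and its covariance converges by (A14). The central limit theorem and the delta method show that

$$
Y_n=\sqrt N\{\tilde f_b(x)-T(v_0)\}
$$

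is asymptotically normal with variance $\Lambda f(x)/\sqrt x$.

Let $Y_n'$ be an independent copy of $Y_n$. For any constant $y$ we have $E(Y_n-y)^2\ge E(Y_n-Y_n')^2/2$. Therefore

$$
\liminf_n N\,E\{\tilde f_b(x)-f(x)\}^2\ge\Lambda f(x)/\sqrt x.
$$

Fatou's lemma on $[2,3]$ gives $MISE\ge cN^{-1}$. ■

### A.5 Proof of Theorem 4

We first check that each candidate is square integrable. It is bounded by (A8) where $\hat J\ge1$, and where $\hat J=0$ its factors lie in $[c\tau,C/b]$. For $x\ge2\max_iX_i$, Lemma 1(a) gives $\hat f_\beta(x)\le C\beta^\theta x^{-1-\theta}$ for all $\beta$. Hence $\hat J(x)=\infty$ for large $x$, and the candidate has bounded support.

Condition on $X_1,\dots,X_{n_1}$, and write

$$
U(g)=\frac1{n-n_1}\sum_{i>n_1}g(X_i)-\int gf.
$$

The selection criterion equals $\|g-f\|_2^2-\|f\|_2^2-2U(g)$.

Fix a candidate $g$. Let $Z$ be the maximum of $|U(g'-g)|/\|g'-g\|_2$ over all candidates $g'$, with $0/0=0$. Each ratio has second moment at most $B/(n-n_1)$, so $EZ^2\le BL^2/(n-n_1)$. By the definition of $f^*$,

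$$
\|f^*-f\|_2^2-\|g-f\|_2^2\le2Z\|f^*-g\|_2\le2Z\left(\|f^*-f\|_2+\|g-f\|_2\right).
$$

Thus $\|f^*-f\|_2\le\|g-f\|_2+2Z$, and

$$
MISE(f^*)\le2\,MISE(g)+\frac{8BL^2}{n-n_1}.
$$

For large $n$, the list contains a candidate with $s=\lceil m/2\rceil$ and with $b$ within a factor $e$ of $n^{-2/(2m+1)}$. By Theorem 1, its MISE is at most $Cn^{-2m/(2m+1)}$, uniformly in $f$. The last term is $O(n^{-1}\log^2n)$, which is of smaller order. ■
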